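# Planning over Chain Causal Graphs Is NP-Hard for Domains of Size 4: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The class $\mathbb{C}_n^k$ consists of the planning problems whose causal graph is a directed path and whose state variables have at most $k$ values. Giménez and Jonsson (2009) proved that plan existence for $\mathbb{C}_n^k$ is NP-hard when $k \geq 5$, and left the cases $k=3$ and $k=4$ open. We give a short, self-contained proof of NP-hardness for every $k \geq 4$. The reduction is from CNF-SAT and uses a single operator scheme. Its correctness rests on a count of value changes and on the exchange of two bits by three exclusive-or operations.

## 1. Introduction

Restricting the causal graph is a standard way to look for tractable planning problems. A natural test case is the chain, in which each state variable depends only on the one before it. Domshlak and Dinitz (2001) introduced the class $\mathbb{C}_n$ of such problems, where the subscript signals that the chain may have any length. We write $\mathbb{C}_n^k$ for the subclass with domains of size at most $k$, and we consider plan existence, the problem of deciding whether a given instance can be solved.

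Giménez and Jonsson (2009) showed that plan existence for $\mathbb{C}_n^k$ is NP-hard for $k \geq 5$. In their reduction, a truth assignment travels forward along the chain while the status of each clause travels backward. The clauses are checked by five types of state variables with 22 operator schemes. The proof first shows that all choices among these operators are forced by the assignment, and then derives three propagation rules and treats their boundary cases.

In this paper all information about the formula travels backward. Each value change of a clause-checking variable requires one particular value of its predecessor, given by a Boolean function of two bits. The values taken during a solution plan then form an array of bits in which each row is a function of the previous row. Because the functions are total, any first row extends to exactly one array, and no operator choices need to be analysed. A three-line calculation shows that the array evaluates the formula.

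The construction needs only four values per variable. It therefore also settles the case $k=4$, which Giménez and Jonsson expected to be hard and which, to our knowledge, has remained open. Table 1 summarizes the situation.

| Domain size | Plan existence | Source |
|---|---|---|
| $k=2$ | P | Brafman and Domshlak (2003) |
| $k=3$ | ? | |
| $k=4$ | **NP-hard** | this paper |
| $k\geq 5$ | NP-hard | Giménez and Jonsson (2009); new proof here |

Table 1: Complexity of plan existence for $\mathbb{C}_n^k$.

Section 2 describes earlier work and what we take from it, and Section 3 fixes notation. Section 4 contains the reduction and its proof. Section 5 comments on the remaining case.

## 2. Related Work

Brafman and Domshlak (2003) gave a polynomial-time algorithm for binary variables and polytree causal graphs of bounded indegree, which covers $\mathbb{C}_n^2$. With three values, shortest plans on a chain can be exponentially long (Domshlak & Dinitz, 2001). Giménez and Jonsson proved NP-hardness of plan existence for chains first with unbounded domains (2008) and then with domains of size 5 (2009). Bäckström and Jonsson (2013) review these results and study more general classes of causal graphs.

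The closest work is that of Giménez and Jonsson (2009), from which we take three ideas:

- An assignment is encoded in the successive values of a state variable.
- Counters at the two ends of the chain force neighbouring variables in the middle to change in strict alternation. The counter with alternating goals appears earlier in Giménez (2006).
- The status of a clause advances along a diagonal, meeting one bit of the assignment after another.

We replace their clause gadgets and the analysis of those gadgets. The replacement uses the folklore exchange of two bits by three exclusive-or operations, which also serves to cross wires in planar circuits (see McColl, 1981). The only result we use without proof is that satisfiability of CNF formulas is NP-hard (Cook, 1971).

## 3. Notation

We write $[i..j]$ for the set of integers from $i$ to $j$, and $\oplus$ for exclusive or.

A planning problem $P=\langle V,\mathsf{init},\mathsf{goal},A\rangle$ has a finite set $V$ of state variables, each with a finite domain. The initial state $\mathsf{init}$ assigns values to all variables, and $\mathsf{goal}$ assigns values to some of them. An operator $\langle \mathit{pre};\mathit{post}\rangle\in A$ is a pair of partial assignments. It can be applied in any state that agrees with $\mathit{pre}$, and it overwrites that state with $\mathit{post}$. A plan *solves* $P$ if its operators can be applied in order, starting from $\mathsf{init}$, and the final state agrees with $\mathsf{goal}$.

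The causal graph has vertex set $V$. It has an edge from $u$ to $v\neq u$ whenever some operator mentions $u$ and has $v$ in its post-condition.

**Definition 3.1.** $\mathbb{C}_n^k$ is the class of planning problems in which the causal graph is a directed path and every domain has at most $k$ values.

We denote the predecessor of a variable $v$ on the path by $v'$.

## 4. $\mathbb{C}_n^4$ Is NP-hard

Let $F=C_1\wedge\dots\wedge C_m$ be a CNF formula over $x_1,\dots,x_n$, with $m,n\geq 1$, and put $N=3mn$. For a bit $a$, let $\mathrm{sat}_{ij}(a)$ be 1 if setting $x_j=a$ makes some literal of $C_i$ true, and 0 otherwise. We construct a planning problem $P(F)$.

**Variables.** The chain is

$$s_0\to s_1\to\dots\to s_{2n}\;\to\; v_N\to v_{N-1}\to\dots\to v_0\;\to\; e_{2n}\to\dots\to e_1\to e_0 .$$

Every variable has domain $\{0,1\}^2$. In a value $(p,b)$ we call $p$ the *phase* and $b$ the *bit*.

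**Initial state and goal.** Variable $s_i$ starts at $(i \bmod 2,\,0)$, and all other variables start at $(0,0)$. The goal is

$$e_i=(i \bmod 2,\,0)\ \text{ for } i\in[0..2n],\qquad v_{3ni}=(0,1)\ \text{ for } i\in[1..m].$$

**Operators.** All operators have the form

$$\big\langle\, v'=(p,c),\ v=(1-p,a)\ ;\ v=(p,b)\,\big\rangle,\qquad p,a,b,c\in\{0,1\}. \tag{1}$$

Variable $s_0$ has no operators. For $r\in[0..N-1]$, variable $v_r$ has the eight operators (1) in which

$$c=f_r^p(a,b),$$

where $f_r^p$ is given in Table 2. Every other variable has all sixteen operators (1), and we call it *free*.

| $l$ | $f_r^1(a,b)$ | $f_r^0(a,b)$ |
|---|---|---|
| 0 | $a\oplus b$ | $b$ |
| 1 | $a\oplus b$ | $a$ |
| 2 | $b$ | $(a\oplus b)\vee \mathrm{sat}_{ij}(a)$ |

Table 2: The functions for $r=3n(i-1)+3(j-1)+l$, where $i\in[1..m]$, $j\in[1..n]$ and $l\in[0..2]$.

### 4.1 Intuition

A variable can change only by adopting the phase of its predecessor. The variables $s_i$ allow each $v_r$ at most $2n$ changes, and the variables $e_i$ demand at least $2n$. Each $v_r$ therefore displays, over time, a row of bits

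$$y_0,\ z_1,\ y_1,\ z_2,\ y_2,\ \dots,\ z_n,\ y_n,\qquad\text{with } y_0=0 .$$

We read $z_1,\dots,z_n$ as an assignment and $y_0,\dots,y_n$ as flags. The plan may choose the row of $v_0$, and the row of $v_r$ dictates the row of $v_{r+1}$.

The three lines of Table 2 together preserve the assignment and carry each flag across the assignment bit to its right. We follow one flag for each clause. It starts as $y_0=0$, crosses $z_1,\dots,z_n$ in turn, and is raised if one of them satisfies the clause. It ends as $y_n$, the last bit of a row, where the goal can test it.

### 4.2 Formal Proof

We first define the array formed by the rows. Lemmas 4.2 and 4.3 relate such arrays to plans, and Lemma 4.4 relates them to $F$.

**Definition 4.1.** A *tableau* is an array of bits $w_r(t)$, $r\in[0..N]$, $t\in[0..2n]$, such that $w_r(0)=0$ for all $r$ and

$$w_{r+1}(t)=f_r^{\,t \bmod 2}\big(w_r(t-1),\,w_r(t)\big)\qquad\text{for } r\in[0..N-1],\ t\in[1..2n]. \tag{2}$$

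Its *assignment* is given by $\sigma(x_j)=w_0(2j-1)$. It is *accepting* if $w_{3ni}(2n)=1$ for all $i\in[1..m]$.

By a *move* of $v$ we mean an application of one of its operators. Every move flips the phase of $v$.

**Lemma 4.2.** *If $P(F)$ is solvable, then there is an accepting tableau.*

*Proof.* Let $\Pi$ solve $P(F)$, and let $\Pi(v)$ be the number of moves of $v$ in $\Pi$. By (1), a move of $v$ requires $v$ and $v'$ to have different phases, and it makes their phases equal. Hence:

> $(*)$ Between any two moves of $v$ there is a move of $v'$. If $v$ and $v'$ start in the same phase, there is also a move of $v'$ before the first move of $v$.

Thus $\Pi(v)\leq\Pi(v')+1$, and $\Pi(s_0)=0$ gives $\Pi(s_{2n})\leq 2n$. All variables from $s_{2n}$ onward start in phase 0, so

$$2n\geq\Pi(s_{2n})\geq\Pi(v_N)\geq\dots\geq\Pi(v_0)\geq\Pi(e_{2n})\geq\dots\geq\Pi(e_0).$$

The goal forces $\Pi(e_i)\equiv i \pmod 2$. The last $2n$ inequalities are therefore strict, and $\Pi(e_{2n})\geq 2n$. It follows that every $v_r$ moves exactly $2n$ times.

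Let $w_r(t)$ be the bit of $v_r$ after $t$ of its moves. Its phase at that point is $t\bmod 2$, and $w_r(0)=0$. For $r<N$, the variables $v_{r+1}$ and $v_r$ move equally often, so by $(*)$ their moves alternate, beginning with $v_{r+1}$. When $v_r$ makes its $t$-th move, $v_{r+1}$ thus has bit $w_{r+1}(t)$, and the condition $c=f_r^p(a,b)$ on this move is exactly (2). The goal on the variables $v_{3ni}$ says that this tableau is accepting. ∎

**Lemma 4.3.** *If there is an accepting tableau, then $P(F)$ is solvable.*

*Proof.* Let $w$ be an accepting tableau. The plan consists of sweeps $t=1,\dots,2n$. Sweep $t$ moves each of the consecutive variables

$$s_{2n-t+1},\dots,s_{2n},\ v_N,\dots,v_0,\ e_{2n},\dots,e_t$$

once, in this order, into phase $t\bmod 2$. Variable $v_r$ receives the bit $w_r(t)$, and the others receive the bit 0.

Just before sweep $t$, all listed variables have phase $(t-1)\bmod 2$. For $t=1$ this holds in the initial state. For $t>1$, they all took part in the previous sweep except $s_{2n-t+1}$, which has this phase initially.

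The predecessor $s_{2n-t}$ of the first listed variable has not yet moved, so its phase is $t\bmod 2$. Hence each listed variable, when its turn comes, finds its predecessor in phase $t\bmod 2$. This is all that a free variable needs. For $v_r$ with $r<N$, the additional condition on the bits is (2). So every move is applicable.

Variable $e_i$ takes part in exactly $i$ sweeps and ends at $(i\bmod 2,\,0)$. Variable $v_{3ni}$ ends at $(0,w_{3ni}(2n))=(0,1)$ for each $i\in[1..m]$. The goal is reached. ∎

**Lemma 4.4.** *A tableau is accepting if and only if its assignment $\sigma$ satisfies $F$.*

*Proof.* Write $z_h^r=w_r(2h-1)$ and $y_h^r=w_r(2h)$. Then $y_0^r=0$, and for $h\in[1..n]$ equation (2) reads

$$z_h^{r+1}=f_r^1(y_{h-1}^r,\,z_h^r),\qquad y_h^{r+1}=f_r^0(z_h^r,\,y_h^r).$$

Let $r=3n(i-1)+3(j-1)$ with $i\in[1..m]$ and $j\in[1..n]$. Fix $h\in[1..n]$, and abbreviate $y=y_{h-1}^r$ and $z=z_h^r$. The three lines of Table 2 give, in turn,

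$$
\begin{aligned}
z_h^{r+1}&=y\oplus z, & y_{h-1}^{r+1}&=y,\\
z_h^{r+2}&=y\oplus(y\oplus z)=z, & y_h^{r+2}&=y\oplus z,\\
z_h^{r+3}&=z, & y_h^{r+3}&=\big(z\oplus(y\oplus z)\big)\vee\mathrm{sat}_{ij}(z)=y\vee\mathrm{sat}_{ij}(z).
\end{aligned}
$$

(For $h=1$, the equation $y_{h-1}^{r+1}=y$ holds because both sides are 0.)

By the left equation of the last line, $z_h^r=\sigma(x_h)$ whenever $r$ is a multiple of 3. The right equation, with $h=j$, then becomes

$$y_j^{\,3n(i-1)+3j}=y_{j-1}^{\,3n(i-1)+3(j-1)}\vee\mathrm{sat}_{ij}(\sigma(x_j)).$$

Applying this for $j=1,\dots,n$, starting from $y_0^{3n(i-1)}=0$, we obtain

$$w_{3ni}(2n)=y_n^{3ni}=\bigvee_{j=1}^n \mathrm{sat}_{ij}(\sigma(x_j)).$$

This is 1 exactly when $\sigma$ satisfies $C_i$. ∎

**Theorem 4.5.** *The planning problem $P(F)$ is solvable if and only if $F$ is satisfiable.*

*Proof.* If $P(F)$ is solvable, Lemmas 4.2 and 4.4 yield a satisfying assignment. Conversely, let $\sigma$ satisfy $F$. Set $w_0(2j-1)=\sigma(x_j)$ for $j\in[1..n]$, set the other entries of row 0 and all entries $w_r(0)$ to 0, and define the remaining entries by (2). This tableau is accepting by Lemma 4.4, so $P(F)$ is solvable by Lemma 4.3. ∎

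**Proposition 4.6.** *For every $k\geq4$, and in particular for $k=5$, plan existence for $\mathbb{C}_n^k$ is NP-hard.*

*Proof.* The problem $P(F)$ has $3mn+4n+3$ variables, each with four values and at most sixteen operators, and it can be built in polynomial time. Every variable except $s_0$ has operators, and they mention exactly that variable and its predecessor. The causal graph is therefore the displayed path, and $P(F)\in\mathbb{C}_n^4\subseteq\mathbb{C}_n^k$. By Theorem 4.5, the map $F\mapsto P(F)$ is a many-one reduction from CNF-SAT. ∎

### 4.3 Example

Let $F=(x_1\vee\overline{x}_2)$, so that $N=6$, $\mathrm{sat}_{11}(a)=a$ and $\mathrm{sat}_{12}(a)=1-a$. Table 3 shows tableaux for two assignments. On the left, the flag is raised as it crosses $z_1$, and it stays raised across $z_2$. The four sweeps of Lemma 4.3 turn this tableau into a solution plan. On the right the flag is never raised, and the same sweeps leave $v_6$ at $(0,0)$ instead of its goal value $(0,1)$.

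| $r$ | $\sigma=(1,1)$ | $\sigma=(0,1)$ |
|---|---|---|
| 0 | **0** 1 0 1 0 | **0** 0 0 1 0 |
| 1 | 0 1 0 1 0 | 0 0 0 1 0 |
| 2 | 0 1 1 1 1 | 0 0 0 1 1 |
| 3 | 0 1 **1** 1 1 | 0 0 **0** 1 1 |
| 4 | 0 1 1 0 1 | 0 0 0 1 1 |
| 5 | 0 1 1 1 0 | 0 0 0 1 1 |
| 6 | 0 1 0 1 **1** | 0 0 1 1 **0** |

Table 3: Rows $y_0\,z_1\,y_1\,z_2\,y_2$ of two tableaux. The flag of the clause is in bold.

## 5. Discussion

The reduction of Giménez and Jonsson (2009) needs five values at the point where the status of a clause crosses an assignment bit. There, one variable holds both bits at once, which takes four values, and it also needs a separator. The exclusive-or exchange never stores both bits in one value, and the flags themselves separate the assignment bits. The price is three state variables, instead of two, for each pair of a clause and a formula variable.

Our proof does not decide the complexity of $\mathbb{C}_n^3$. If three values are divided between two phases, one phase has a single value and cannot carry a bit. A hardness proof for that class would need a different encoding.
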